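# Beyond the MDS-PIR Capacity: Asymptotic PIR Capacity of Block-Modular and Series-Parallel Storage Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval (PIR) from noncolluding nodes that store $f$ files with a linear $[n,k]$ code of minimum distance at least two. Lin, Kumar, Rosnes, and Graell i Amat found the PIR capacity for a class of codes on which it equals that of maximum distance separable (MDS) codes. We determine the asymptotic ($f\to\infty$) capacity, over all protocols, for two families on which it can be smaller: codes whose connected flats are modular, and series-parallel codes. It is given by an explicit linear program and is approached exponentially fast in $f$. This settles the asymptotic capacity of all four codes tabulated by Lin et al. and improves the rate for two of them. We also extend their exact result for every finite $f$ to a strictly larger class. For linear protocols, we give a multi-letter formula for the asymptotic capacity with no further assumption on the code.

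## I. Introduction

Private information retrieval (PIR), introduced by Chor et al. [1], lets a user fetch one of $f$ stored files while no storage node learns which one. For long files the figure of merit is the PIR rate, the file size divided by the download. Its supremum is the PIR capacity. Sun and Jafar [2] found the capacity for replicated storage. Banawan and Ulukus [3] found it for noncolluding nodes that use an MDS code, and this value is called the *MDS-PIR capacity*.

Protocols for non-MDS codes were developed in [4], [5]. Lin et al. [6], [7] proved that the capacity of the *MDS-PIR capacity-achieving* codes of [4] equals the MDS-PIR capacity. For other codes they proposed the asymmetric Protocols A, B, and C and evaluated them on four binary codes, without a matching converse.

In this paper, we attach a linear program with value $\Delta$ to each storage code of minimum distance at least two. We give a protocol of rate $k/(k+\Delta)$, called Protocol D. It is asymptotically optimal among all protocols, linear or not, for *block-modular* and for *series-parallel* codes. The first family contains all MDS codes with arbitrarily repeated coordinates, all codes of dimension two, and the four codes of [6]. The converse for this family follows from a general bound that has the converse of [6] as a special case for every $f$.

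We also give a condition under which Protocol A is optimal for every finite $f$, and we characterize the asymptotic capacity of linear protocols. An example shows that $k/(k+\Delta)$ is not the asymptotic capacity of every code.

Several ingredients come from earlier work. Protocol D uses the random masks of [8], [4] and the punctured codes of Protocol C, and organizes them by matroid intersection. The converse starts from the file-by-file conditioning of [2], [3]. For block-modular codes we adapt the critical-subspace proof of the Brascamp–Lieb inequalities [9], [10]. Series-parallel graphs play a comparable role in multicast network coding [11].

## II. Preliminaries and System Model

### A. Notation and Definitions

Let $\mathcal C$ be an $[n,k]$ code over $\mathbb F_q$ whose generator matrix has columns $g_1,\dots,g_n$, and let $E=\{1,\dots,n\}$. For $S\subseteq E$, put

$$V_S=\operatorname{span}\{g_l:l\in S\},\qquad r(S)=\dim V_S,\qquad \eta(S)=|S|-r(S).$$

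Both $r$ and $\eta$ are nondecreasing, $r$ is submodular, and $\eta$ is supermodular. A *circuit* is a minimal set of coordinates with dependent columns. Entropies are in $q$-ary units.

**Throughout, no column is zero and the minimum distance is at least two.** Every coordinate then lies in a circuit. The *locality* $\lambda\le k$ is the least integer such that every coordinate lies in a circuit of rank at most $\lambda$.

The *closure* of $S$ is $\{l:g_l\in V_S\}$, and a *flat* is a set equal to its closure. A nonempty flat is *connected* if it has no partition into nonempty sets $K_1,K_2$ with $V_{K_1}\cap V_{K_2}=0$. Every flat is a disjoint union of connected flats, its *components*, whose spans form a direct sum. A flat $K$ is *modular* if

$$V_K\cap V_T=V_{K\cap T}\quad\text{for every flat }T.$$

The set $E$ and all flats of rank one are modular.

### B. System Model

The files $X^{(1)},\dots,X^{(f)}$ are independent uniform $\beta\times k$ matrices over $\mathbb F_q$. Their rows are called stripes. Stacking the files gives a $\beta f\times k$ matrix $X$, and node $l$ stores $Xg_l$.

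### C. Privacy Model

To retrieve file $m$, the user draws queries $Q^{(m)}=(Q^{(m)}_1,\dots,Q^{(m)}_n)$ independently of $X$. Node $l$ returns $A_l^{(m)}$, a function of $Q_l^{(m)}$ and $Xg_l$ whose length is determined by the query.

**Definition 1.** This is a *PIR protocol* if the distribution of each $Q_l^{(m)}$ does not depend on $m$ (privacy) and $H(X^{(m)}\mid A_E^{(m)},Q^{(m)})=0$ (recovery). It is *linear* if, for each fixed query, the response is an $\mathbb F_q$-linear function of $Xg_l$.

### D. PIR Rate and Capacity

The rate is $\beta k/\mathsf D$, where $\mathsf D$ is the expected number of downloaded symbols. Its supremum over all $\beta$ and all protocols is $\mathsf C_f(\mathcal C)$. The supremum over linear protocols is $\mathsf C_f^{\rm lin}(\mathcal C)$. The subscript $\infty$ denotes the limit as $f\to\infty$. The MDS-PIR capacity is

$$\mathsf C_f^{[n,k]}=\frac{1-k/n}{1-(k/n)^f}.$$

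### E. MDS-PIR Capacity-Achieving Codes

**Definition 2** ([4]). A *PIR achievable rate matrix* $\Lambda_{\kappa,\nu}$ is a binary $\nu\times n$ matrix in which every column has weight $\kappa$ and the support of every row contains an information set. A code is *MDS-PIR capacity-achieving* if it has such a matrix with $\kappa/\nu=k/n$.

When $\kappa/\nu=k/n$, counting ones shows that the row supports are themselves information sets.

**Theorem 1** ([6, Thms. 3 and 4]). *If $\mathcal C$ is MDS-PIR capacity-achieving, then $\mathsf C_f(\mathcal C)=\mathsf C_f^{[n,k]}$. For any code with a matrix $\Lambda_{\kappa,\nu}$, Protocol A achieves the rate*

$$\mathsf R_{f,\mathsf A}=\frac{1-\kappa/\nu}{1-(\kappa/\nu)^f}.$$

## III. PIR Capacity Beyond MDS-PIR Capacity-Achieving Codes

In this section, we define the linear program and the two families of codes, and we state the capacity results.

### A. A Linear Program

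For $T,F\subseteq E$, let $\sigma_T(F)=\eta(T)-\eta(T\cap F)$. With $T$ and $F$ ranging over all subsets of $E$, define

$$\Delta=\min\Big\{\sum_T w_T\,r(T):\ w\ge0,\ \ \sum_T w_T\,\sigma_T(F)\ge k-r(F)\ \ \forall F\Big\}.\tag{1}$$

The dual program maximizes $\Delta_y=\sum_F y_F\,(k-r(F))$ subject to

$$y\ge0,\qquad \sum_F y_F\,\sigma_T(F)\le r(T)\quad\forall T.\tag{2}$$

If $T$ is a circuit containing $l$, then $\sigma_T(F)=1$ whenever $l\notin F$. Hence (1) is feasible, and every $y$ satisfying (2) has

$$\gamma_y:=\max_{l\in E}\sum_{F\not\ni l}y_F\le\lambda.\tag{3}$$

It suffices to check the constraints of (1) and (2) on *cyclic flats*, that is, flats that are unions of circuits. Indeed, a constraint can only get stronger when its index set is replaced by its closure, or loses an element that lies in no circuit within the set.

### B. Two Families of Codes

**Definition 3.** A code is *block-modular* if all its connected flats are modular.

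We say that $\mathcal C$ is *glued* from its restrictions to $E_1$ and $E_2$ if $E=E_1\cup E_2$, $E_1\cap E_2=\{p\}$, and $V_{E_1}\cap V_{E_2}=\langle g_p\rangle$.

**Proposition 1.** *MDS codes and simplex codes with arbitrarily repeated coordinates are block-modular. So are all codes of dimension at most two and all binary codes of dimension three. The property is preserved by direct sums and by gluing.*

*Proof:* See Appendix F. ∎

A two-terminal *series-parallel graph* is a single edge, or is obtained from two smaller such graphs in one of two ways. In series, the second terminal of one graph is identified with the first terminal of the other. In parallel, both pairs of terminals are identified.

**Definition 4.** A code is *series-parallel* if, up to scaling of coordinates, its codewords are the vectors $(x_u-x_v)_{uv}$ indexed by the edges of such a graph, where the vertex values $x_u$ range over $\mathbb F_q$.

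Neither family contains the other. A $[4,2]$ MDS code is only block-modular, and the code of the graph $K_{2,3}$ is only series-parallel.

### C. Capacity Results

**Theorem 2.** *Let $\mathcal C$ be block-modular or series-parallel. For every $f\ge1$,*

$$\frac{k}{k+\Delta}\ \le\ \mathsf C_f(\mathcal C)\ \le\ \frac{k}{k+\Delta}\Big[1-\Big(\frac{\lambda}{\lambda+1}\Big)^f\Big]^{-1}.$$

*In particular, $\mathsf C_\infty(\mathcal C)=k/(k+\Delta)$.*

*Proof:* See Appendix C. ∎

For block-modular codes, the upper bound comes from a converse that needs no structural assumption on the code.

**Theorem 3.** *Let $y$ satisfy (2) and be supported on flats all of whose components are modular (the empty flat is allowed). For every $f\ge1$,*

$$\mathsf C_f(\mathcal C)\le\frac{k}{k+\Delta_y}\Big[1-\Big(\frac{\gamma_y}{\gamma_y+1}\Big)^f\Big]^{-1}.\tag{4}$$

*Proof:* See Appendix B. ∎

Theorem 3 contains the converse in Theorem 1. For an MDS-PIR capacity-achieving code, average the inequality $|T\cap I|\le r(T)$ over the row supports $I$ of $\Lambda_{\kappa,\nu}$. This gives $r(T)\ge k|T|/n$. The single weight $y_\emptyset=k/(n-k)$ therefore satisfies (2), and the right side of (4) becomes $\mathsf C_f^{[n,k]}$.

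The next theorem is exact for every number of files.

**Theorem 4.** *Let $\mathcal C$ have a matrix $\Lambda_{\kappa,\nu}$, and suppose that some $S\subseteq E$ satisfies the following conditions.*

1. *The restriction of $\mathcal C$ to $S$ has dimension $k$ and is MDS-PIR capacity-achieving.*
2. *$k-r(E\setminus S)=\frac{\kappa}{\nu}|S|$.*

*Then $\mathsf C_f(\mathcal C)=\mathsf R_{f,\mathsf A}$ for every $f\ge1$.*

*Proof:* See Appendix D. ∎

The case $S=E$ is the capacity result of Theorem 1. The following example shows that the extension is strict.

**Example 1.** Take an $[s,k]$ MDS code and an integer $1\le t<k$ with $s-t>k$. Store each of $t$ coordinates on more than $(s-t)/(k-t)$ nodes, and let $S$ consist of the other $s-t$ coordinates.

Form one row for every choice of $k-t$ elements of $S$ and one copy of each repeated coordinate. Then add ones to equalize the column weights. This gives $\kappa/\nu=(k-t)/(s-t)>k/n$, and both conditions of Theorem 4 hold. For $f\ge2$, the capacity is strictly below $\mathsf C_f^{[n,k]}$.

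These results carry over to direct sums. Given the queries, the data and responses of different summands are independent, so a protocol for the sum restricts to a protocol for each summand. Hence $k/\mathsf C_f$ is additive. In particular, Protocol B of [6] is optimal for every $f$.

## IV. An Improved Asymmetric PIR Protocol

### A. Protocol C From [6] Can Be Improved

In a *round* on a set $T$, the user draws a fresh uniform row vector $u\in\mathbb F_q^{\beta f}$. Each node $l\in T$ receives $u$ and returns the interference symbol $uXg_l$, unless it is *marked*. A marked node receives $u$ plus a unit vector that selects a stripe of the requested file. It therefore returns its interference symbol plus a code symbol of that file.

**Example 2.** The binary $[9,5]$ code of [6, Ex. 3] has $g_l=e_l$ for $l\le5$ and

$$g_6=e_4+e_5,\quad g_7=e_3+e_5,\quad g_8=e_3+e_4+e_5,\quad g_9=e_1+e_2+e_4+e_5.$$

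Let $\beta=1$. Run one round on $E$ with nodes $1,3,4,5$ marked, and one round on the circuit $\{1,2,6,9\}$ with node $2$ marked. In both rounds the unmarked nodes determine all interference. The rate is $5/13$, compared with $5/14$ in [6].

### B. Protocol D

The variable $w_T$ in (1) can be read as the number of rounds on $T$ per stripe. We allow more general patterns. For a set function $\rho$ on $E$, put

$$\sigma_\rho(F)=\sum_{l\notin F}\rho(\{l\})+\rho(F)-\rho(E).$$

Subspaces $U_1,\dots,U_n$ of some $\mathbb F_q^N$ define the *linear profile*

$$\rho(S)=\dim\sum_{l\in S}U_l\otimes g_l.$$

Sums of linear profiles are linear profiles, by taking direct sums of the subspaces. A round on $T$ has the linear profile $\rho_T(S)=r(S\cap T)$, and $\sigma_{\rho_T}=\sigma_T$.

**Theorem 5.** *Let a linear profile $\rho$ and a positive integer $\beta$ satisfy*

$$\sigma_\rho(F)\ge\beta\,(k-r(F))\quad\text{for all }F\subseteq E.\tag{5}$$

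*Then, for every $f$, there is a linear protocol (Protocol D) with $\beta$ stripes and download $\beta k+\rho(E)$. In particular, the rate $k/(k+\Delta)$ is achievable.*

*Proof:* See Appendix E. ∎

Let $\Delta_{\rm lin}\le\Delta$ be the infimum of $\rho(E)/\beta$ over all pairs satisfying (5). This quantity involves neither privacy nor the number of files, but $N$ is unbounded.

**Theorem 6.** *For every code $\mathcal C$ and every $f\ge1$,*

$$\frac{k}{k+\Delta_{\rm lin}}\le\mathsf C_f^{\rm lin}(\mathcal C)\le\frac{k}{k+\Delta_{\rm lin}}\Big[1-\Big(\frac{\lambda}{\lambda+1}\Big)^f\Big]^{-1}.$$

*Proof:* See Appendix E. ∎

### C. Theorem 2 Does Not Extend to All Codes

**Example 3.** Over $\mathbb F_4=\mathbb F_2(\omega)$, consider the $[7,5]$ code with codewords

$$(a,\ b,\ a+b,\ z_1,\ z_2,\ z_3,\ a+\omega b+z_1+z_2+z_3).$$

Its cyclic flats are $\emptyset$, $K=\{1,2,3\}$, and $E$, and $K$ is not modular. The solutions $w_E=3$ and $y_K=5$ give $\Delta=15$, so $k/(k+\Delta)=1/4$.

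Run three rounds on $E$, marking $\{1,4\}$, $\{2,5\}$, and $\{6\}$. In the third round, use trace repair [12]. If nodes $1,2,3$ have interference symbols $a,b,a+b$, they return only the bits $\operatorname{Tr}(\omega a)$, $\operatorname{Tr}(\omega^2b)$, and $\operatorname{Tr}(a+b)$. For $v=a+\omega b$,

$$\operatorname{Tr}(v)=\operatorname{Tr}(a+b)+\operatorname{Tr}(\omega^2b),\qquad \operatorname{Tr}(\omega v)=\operatorname{Tr}(\omega a)+\operatorname{Tr}(\omega^2b).$$

The user thus learns $v$. Together with the responses of nodes $4,5,7$, this gives the interference at node $6$. Two stripes cost $39$ symbols, so the rate is $10/39>1/4$ for every $f$.

## V. Numerical Results

Table I treats the four binary codes of [6], with columns written as integers whose binary digits are their entries. All four are block-modular by Proposition 1.

- $\mathcal C_1$ has columns $(1,2,4,3,4)$. It is the direct sum of the circuits $T_0=\{1,2,4\}$ and $K=\{3,5\}$.
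- $\mathcal C_2$ is the code of Example 2. It is glued from the circuit $T_0=\{1,2,6,9\}$ and the rank-three flat $K=\{3,\dots,8\}$.
- $\mathcal C_3$ has columns $(1,2,4,8,8,14,5)$. It is glued from the circuits $\{1,3,7\}$, $\{2,3,4,6\}$, and $K=\{4,5\}$.
- $\mathcal C_4$ has columns $(1,2,4,8,16,32,48,40,24,56,55)$. It is glued from the circuit $T_0=\{1,2,3,7,11\}$ and the rank-three flat $K=\{4,\dots,10\}$.

**Table I. Optimal solutions of (1) and (2), and asymptotic capacities**

| Code | Nonzero $w$ | Nonzero $y$ | $\Delta$ | Best rate in [6] | $\mathsf C_\infty$ | $\mathsf C_\infty^{[n,k]}$ |
|---|---|---|---|---|---|---|
| $\mathcal C_1:[5,3]$ | $w_{T_0}=2,\ w_K=1$ | $y_\emptyset=y_K=1$ | $5$ | $0.375$ | $3/8$ | $0.4$ |
| $\mathcal C_2:[9,5]$ | $w_{T_0}=w_E=1$ | $y_\emptyset=\frac23,\ y_K=\frac73$ | $8$ | $0.3571$ | $5/13\approx0.3846$ | $0.4444$ |
| $\mathcal C_3:[7,4]$ | $w_E=\frac32$ | $y_K=2$ | $6$ | $0.4$ | $2/5$ | $0.4286$ |
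| $\mathcal C_4:[11,6]$ | $w_{T_0}=\frac94,\ w_E=\frac34$ | $y_\emptyset=\frac12,\ y_K=\frac72$ | $\frac{27}2$ | $0.2824$ | $4/13\approx0.3077$ | $0.4545$ |

In each row $w$ and $y$ have the same value, so it remains to check feasibility on the cyclic flats. Apart from $\emptyset$, $K$, and $E$, these are:

- for $\mathcal C_1$, the set $T_0$;
- for $\mathcal C_3$, the sets $\{1,3,7\}$, $\{1,3,4,5,7\}$, and $\{2,\dots,6\}$;
- for $\mathcal C_2$ and $\mathcal C_4$, the set $T_0$, the three-element circuits $L\subseteq K$, and the unions $T_0\cup L$ with $L\cap T_0\ne\emptyset$.

## VI. Conclusion

For noncolluding nodes, we expressed the asymptotic PIR capacity of block-modular and series-parallel codes through one linear program, with an exponentially small gap for finite $f$. We also enlarged the class of codes whose capacity is known for every $f$ and characterized the asymptotic capacity of linear protocols. We have not determined the capacity of an arbitrary code under unrestricted protocols. Example 3 shows that it is not always given by (1).

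## Appendix A: A Recursion for Arbitrary Protocols

An *entropic profile* is a function $\rho(S)=H(B_S)$, where $Z$ is a uniform $N\times k$ matrix for some $N\ge0$ and each $B_l$ is a function of $Zg_l$. If these functions are affine, then $\rho$ is a linear profile, because $uZg_l$ is the pairing of $Z$ with $u\otimes g_l$.

Fix a protocol. For $0\le s\le f$, define

$$a_l(s)=\tfrac1\beta H\big(A_l^{(m)}\mid Q^{(m)},X^{(s+1)},\dots,X^{(f)}\big),\qquad D_s=\sum_l a_l(s).$$

The queries are independent of $X$, so $Q^{(m)}$ may be replaced by $Q_l^{(m)}$ in the conditioning. By privacy, $a_l(s)$ then does not depend on $m$. We have $D_0=0$, $D_f\le\mathsf D/\beta$, and $\delta_l(s):=a_l(s+1)-a_l(s)\ge0$.

For $s<f$, define

$$\rho_s(S)=\tfrac1\beta H\big(A_S^{(s+1)}\mid Q^{(s+1)},X^{(s+1)},\dots,X^{(f)}\big).$$

Then $\rho_s(\{l\})=a_l(s)$. Fixing the conditioning variables shows that $\rho_s$ is a finite nonnegative combination of entropic profiles, with $Z$ formed by the first $s$ files. For a linear protocol these profiles are linear.

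**Lemma 1.** *For $0\le s<f$ and $F\subseteq E$,*

$$\sum_{l\notin F}a_l(s+1)\ge k-r(F)+\rho_s(E)-\rho_s(F).\tag{6}$$

*Proof:* Let $m=s+1$, $A=A^{(m)}$, and $\Theta=(Q^{(m)},X^{(m+1)},\dots,X^{(f)})$. By recovery,

$$\sum_{l\notin F}H(A_l\mid\Theta)\ge H(A_E\mid A_F,\Theta)=H(X^{(m)}\mid A_F,\Theta)+H(A_E\mid A_F,X^{(m)},\Theta).$$

The last term equals $\beta(\rho_s(E)-\rho_s(F))$. In the term before it, condition further on all other files and on $X^{(m)}g_l$ for $l\in F$. These variables and the queries determine $A_F$, and they leave entropy $\beta(k-r(F))$ in $X^{(m)}$. ∎

An equivalent form of (6) is

$$\sigma_{\rho_s}(F)+\sum_{l\notin F}\delta_l(s)\ge k-r(F).\tag{7}$$

**Lemma 2.** *Let $\gamma\ge0$. If $\Delta'\le\rho_s(E)+\gamma(D_{s+1}-D_s)$ for all $s<f$, then*

$$\mathsf D/\beta\ge(k+\Delta')\Big[1-\Big(\frac{\gamma}{\gamma+1}\Big)^f\Big].$$

*Proof:* Taking $F=\emptyset$ in (6) gives $\rho_s(E)\le D_{s+1}-k$. Hence $\epsilon_s=k+\Delta'-D_s$ satisfies $\epsilon_{s+1}\le\gamma(\epsilon_s-\epsilon_{s+1})$, that is, $\epsilon_{s+1}\le\frac{\gamma}{\gamma+1}\epsilon_s$. Iterate from $\epsilon_0=k+\Delta'$. ∎

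**Lemma 3.** *The bound (4) holds for any $y\ge0$ such that*

$$\sum_F y_F\,\sigma_\rho(F)\le\rho(E)\quad\text{for every entropic profile }\rho.\tag{8}$$

*Proof:* By linearity, (8) holds for $\rho_s$. Multiply (7) by $y_F$ and sum over $F$ to get $\Delta_y\le\rho_s(E)+\gamma_y(D_{s+1}-D_s)$. Now apply Lemma 2. ∎

## Appendix B: Proof of Theorem 3

Fix an entropic profile. For a subspace $W\subseteq\mathbb F_q^k$, let $Z_W=(Zv)_{v\in W}$ and

$$\iota(W)=I(B_E;Z_W)=N\dim W-H(Z_W\mid B_E).$$

The function $\iota$ is nondecreasing and $\iota(0)=0$. Submodularity of entropy gives

$$\iota(W)+\iota(W')\le\iota(W\cap W')+\iota(W+W').\tag{9}$$

Moreover, $H(B_S)\le\iota(V_S)$, with equality for $S=E$.

The next lemma is a Brascamp–Lieb inequality in which only flats need to be tested. The induction follows [9].

**Lemma 4.** *Let $K_1,K_2,\dots$ be finitely many modular flats, and let $P\subseteq P'$ be flats. Suppose that numbers $\alpha_j\ge0$ satisfy*

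$$\sum_j\alpha_j\,[r(K_j\cap T)-r(K_j\cap P)]\le r(T)-r(P)\tag{10}$$

*for all flats $T$ with $P\subseteq T\subseteq P'$. Then*

$$\sum_j\alpha_j\,[\iota(V_P+V_{K_j\cap P'})-\iota(V_P)]\le\iota(V_{P'})-\iota(V_P).\tag{11}$$

*Proof:* We use induction on $r(P')-r(P)$. Discard the indices with $K_j\cap P'\subseteq P$, since they contribute to neither (10) nor (11). If none remain, (11) follows from monotonicity.

For a remaining index $j$, let $T$ be the closure of $P\cup(K_j\cap P')$. Submodularity gives

$$0<r(T)-r(P)\le r(K_j\cap T)-r(K_j\cap P),$$

so (10) forces $\alpha_j\le1$. The admissible vectors $\alpha$ thus form a polytope, and it suffices to prove (11) at a vertex.

Suppose first that (10) is strict for every flat strictly between $P$ and $P'$. Apart from nonnegativity, at most one nontrivial constraint is then tight. The vertex has at most one nonzero coordinate, and (11) follows from $\alpha_j\le1$ and monotonicity.

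Otherwise, (10) is tight at a flat $T$ strictly between $P$ and $P'$. The hypothesis holds for the pair $(P,T)$. Subtracting the tight constraint shows that it also holds for $(T,P')$. Let $W=V_P+V_{K_j\cap P'}$. Since $V_P\subseteq V_T$ and $K_j$ is modular,

$$W\cap V_T=V_P+V_{K_j\cap T},\qquad W+V_T=V_T+V_{K_j\cap P'}.$$

By (9), the $j$-th bracket in (11) is at most the sum of the corresponding brackets for $(P,T)$ and $(T,P')$. Adding the two induction hypotheses proves (11). ∎

Now let $y$ be as in Theorem 3. Put $\Gamma=\sum_Fy_F$, and let $\bar l$ be the closure of $\{l\}$. In the sums below, $K$ runs over the components of $F$. For a flat $T$, we have $\sigma_T(F)=|T\setminus F|+r(T\cap F)-r(T)$, so (2) reads

$$\sum_Fy_F\Big[\sum_{l\notin F}r(\bar l\cap T)+\sum_Kr(K\cap T)\Big]\le(1+\Gamma)\,r(T).$$

All the flats $\bar l$ and $K$ are modular. Divide by $1+\Gamma$ and apply Lemma 4 with $P=\emptyset$ and $P'=E$ to obtain

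$$\sum_Fy_F\Big[\sum_{l\notin F}\iota(V_{\bar l})+\sum_K\iota(V_K)\Big]\le(1+\Gamma)\,\rho(E).$$

Since $\rho(\{l\})\le\iota(V_{\bar l})$ and $\rho(F)\le\sum_K\iota(V_K)$, this implies (8). Lemma 3 completes the proof. ∎

## Appendix C: Proof of Theorem 2

The lower bound is Theorem 5. For the upper bound, take an optimal dual solution $y$, so that $\Delta_y=\Delta$.

**Block-modular codes.** Move the weight of each $F$ to its closure. This preserves (2) and $\Delta_y$. Theorem 3 and (3) give the result.

**Series-parallel codes.** Suppose that two incomparable sets $F,F'$ have positive weight. Move an equal small weight from them to $F\cap F'$ and $F\cup F'$. This preserves feasibility and optimality, because $\sigma_T$ and $r$ are submodular. It also keeps $\sum_Fy_F$ fixed and increases $\sum_Fy_F|F|^2$.

Among the optimal solutions with a given total weight, one that maximizes the latter sum is therefore supported on a chain. Extend it to a chain $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_p=E$, and fix an entropic profile $\rho(S)=H(B_S)$.

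After scaling, we may identify $\mathbb F_q^k$ with the space of vertex vectors with coordinate sum zero, so that the edge $uv$ has column $e_u-e_v$. Let $S$ be the edge set of a subgraph that occurs in the recursive construction. Let $h\in V_S$ be the difference of the unit vectors of its terminals. For $T\subseteq S$, let $\tau(T)$ be the least $i$ with $h\in V_{T\cap F_i}$, or $\infty$ if there is none.

**Lemma 5.** *There are masses $w_T\ge0$, $T\subseteq S$, such that for all $l\in S$ and all $i$,*

$$\sum_{T\ni l}w_T=H(B_l),\qquad \sum_Tw_T\,r(T\cap F_i)=H(B_{S\cap F_i}),\qquad \sum_{\tau(T)\le i}w_T=I(B_{S\cap F_i};Zh).\tag{12}$$

*Proof:* For a single edge $l$, take $w_{\{l\}}=H(B_l)$.

Now let $S$ be composed of $S_1$ and $S_2$, with terminal vectors $h_1,h_2$ and masses given by induction. For $b=1,2$, write $B_i^b=B_{S_b\cap F_i}$ and $u_i^b=I(B_i^b;Zh_b)$. Define

$$z_i=\begin{cases}I(B_i^1,B_i^2;Zh)&\text{in series},\\ I(B_i^1;B_i^2)&\text{in parallel}.\end{cases}$$

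In both cases $z_0=0$ and $z_i$ is nondecreasing. We claim that

$$z_i\le\min\{u_i^1,u_i^2\},\qquad z_i-z_{i-1}\le\sum_{b=1}^2(u_i^b-u_{i-1}^b).\tag{13}$$

In series, $V_{S_1}\cap V_{S_2}=0$ and $h=h_1+h_2$, so the variables of the two sides are independent. Since $Zh$ is independent of $(B_i^2,Zh_2)$,

$$z_i\le I(B_i^1;Zh\mid B_i^2,Zh_2)=u_i^1,$$

and likewise $z_i\le u_i^2$. Also, $z_i-z_{i-1}=I(B_i^1,B_i^2;Zh\mid B_{i-1}^1,B_{i-1}^2)$. Replacing $Zh$ by $(Zh_1,Zh_2)$ gives the second inequality in (13).

In parallel, $h=h_1=h_2$ and $V_{S_1}\cap V_{S_2}=\langle h\rangle$, so the two sides are independent given $Zh$. Data processing gives the first inequality in (13). The second holds because

$$I(B_i^1,B_i^2;Zh)=u_i^1+u_i^2-z_i\tag{14}$$

is nondecreasing in $i$.

We next pair equal amounts of mass from the two sides, splitting masses as needed. At step $i=1,\dots,p$, put $\zeta=z_i-z_{i-1}$ and $x_b=\min\{\zeta,u_i^b-u_{i-1}^b\}$. From side $b$, take mass $x_b$ with $\tau=i$ and unpaired mass $\zeta-x_b$ with $\tau<i$. The unpaired mass with $\tau<i$ is $u_{i-1}^b-z_{i-1}$, which suffices by the first inequality in (13).

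The second inequality gives $x_1+x_2\ge\zeta$. The selected masses can thus be paired so that every pair has a member with $\tau=i$. After step $p$, pair all remaining mass with the empty set. For every $i$, the pairs $(T_1,T_2)$ in which both members have $\tau\le i$ now have total mass $z_i$.

Assign the mass of each pair to $T_1\cup T_2$. The first identity in (12) is inherited. In series, ranks and entropies add, and $h$ is spanned exactly when both $h_1$ and $h_2$ are. This gives the other two identities.

In parallel, ranks add, except that one is subtracted when both sides span $h$. The second sum in (12) is therefore $H(B_i^1)+H(B_i^2)-z_i=H(B_i^1,B_i^2)$. The union spans $h$ exactly when at least one side does, so the third identity follows from (14). ∎

Apply Lemma 5 with $S=E$. It gives $\sigma_\rho(F_i)=\sum_Tw_T\sigma_T(F_i)$ for all $i$, and $\rho(E)=\sum_Tw_Tr(T)$. Summing (2) with weights $w_T$ yields (8). Lemma 3 and (3) complete the proof. ∎

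## Appendix D: Proof of Theorem 4

Achievability is part of Theorem 1. For the converse, put $F=E\setminus S$, $R=\kappa/\nu$, and $b_s=\sum_{l\in S}a_l(s)$.

Each row support of $\Lambda_{\kappa,\nu}$ contains a set $I\subseteq S$ of $k-r(F)=R|S|$ coordinates whose columns are independent modulo $V_F$. These $\nu$ sets have total size $\kappa|S|$, and no coordinate lies in more than $\kappa$ of them. Each coordinate of $S$ therefore lies in exactly $\kappa$.

In any entropic profile, the variables $B_F$ and $B_l$, $l\in I$, are mutually independent. Hence $\rho_s(E)-\rho_s(F)\ge\sum_{l\in I}a_l(s)$. Averaging over the rows and using (6), we get $b_{s+1}\ge R|S|+Rb_s$. Thus

$$b_{f-1}\ge|S|\sum_{j=1}^{f-1}R^j.$$

The same averaging over the information sets provided by condition 1 gives $\rho_{f-1}(E)\ge k\,b_{f-1}/|S|$. Applying (6) to the empty set,

$$\mathsf D/\beta\ge k+\rho_{f-1}(E)\ge k\sum_{j=0}^{f-1}R^j=k/\mathsf R_{f,\mathsf A}.\qquad∎$$

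## Appendix E: Proofs of Theorems 5 and 6

**Theorem 5.** Choose a basis of each $U_l$. Let $\Omega_l$ be the set of pairs $(l,u)$ with $u$ in this basis, and let $\Omega=\bigcup_l\Omega_l$. The vectors $u\otimes g_l$ define a matroid on $\Omega$ of rank $\rho(E)$. In its dual matroid, the set $\bigcup_{l\notin F}\Omega_l$ has rank $\sigma_\rho(F)$.

Define two matroids on $\Omega\times\{1,\dots,\beta\}$, with rank functions $r_1$ and $r_2$. The value $r_1(Y)$ is the dual rank of the projection of $Y$ to $\Omega$. The second matroid represents $(l,u,i)$ by $e_i\otimes g_l\in\mathbb F_q^\beta\otimes\mathbb F_q^k$. By Edmonds' matroid intersection theorem [13], the largest common independent set has size $\min_Y\,[r_1(Y)+r_2(Y^c)]$.

Given $Y$, let $F$ be the set of nodes $l$ for which no $i$ satisfies $\Omega_l\times\{i\}\subseteq Y$. Then $r_1(Y)\ge\sigma_\rho(F)$ and $r_2(Y^c)\ge\beta r(F)$. By (5), there is a common independent set of size $\beta k$.

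This set projects injectively to a set $J\subseteq\Omega$, and so assigns a stripe $i(l,u)$ to each element of $J$. Independence in the first matroid means that $\Omega\setminus J$ contains a basis $I$ of the original matroid. Independence in the second means that the vectors $e_{i(l,u)}\otimes g_l$, $(l,u)\in J$, form a basis of $\mathbb F_q^\beta\otimes\mathbb F_q^k$.

The user draws a uniform $N\times\beta f$ matrix $M$. For $(l,u)\in I$, it sends $uM$ to node $l$. For $(l,u)\in J$, it sends $uM$ plus the unit vector that selects stripe $i(l,u)$ of file $m$. The node returns the product of each received vector with $Xg_l$.

The vectors $u$ at one node are linearly independent. The vectors that the node receives are therefore independent and uniform for every $m$, which proves privacy.

The symbol $uMXg_l$ is a linear function of $u\otimes g_l$. The responses indexed by $I$ thus determine all interference in those indexed by $J$. Subtracting it leaves $\beta k$ independent linear forms of $X^{(m)}$, which proves recovery. The download is $|I|+|J|=\rho(E)+\beta k$.

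Finally, take a rational optimal solution $w$ of (1) and a common denominator $\beta$. The profile $\rho=\sum_T\beta w_T\rho_T$ satisfies (5) and gives the rate $k/(k+\Delta)$. ∎

**Theorem 6.** The lower bound follows from Theorem 5. For the upper bound, fix a linear protocol. For each $l$, choose a circuit $T_l\ni l$ of rank at most $\lambda$. By (7), the function

$$\rho'=\rho_s+\sum_l\delta_l(s)\,\rho_{T_l}$$

satisfies $\sigma_{\rho'}(F)\ge k-r(F)$ for all $F$. It is a finite nonnegative combination of linear profiles, each of which has $\sigma\ge0$.

Multiply its coefficients by an integer $\beta'$ and round them up. The result is a linear profile that satisfies (5) with $\beta'$ stripes. Letting $\beta'\to\infty$ gives

$$\Delta_{\rm lin}\le\rho'(E)\le\rho_s(E)+\lambda(D_{s+1}-D_s),$$

and Lemma 2 applies. ∎

## Appendix F: Proof of Proposition 1

In an MDS code with repeated coordinates, or a code of dimension at most two, every connected flat other than $E$ has rank one. Next, a flat that has a column in every one-dimensional subspace of its span is modular. This covers all flats of a simplex code with repeated coordinates. It also covers the connected rank-two flats of a binary code, and hence binary codes of dimension three.

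In a direct sum, each connected flat lies in one summand, and it remains modular in the sum.

For gluing, write $T_b=T\cap E_b$ for any flat $T$, and let $K$ be a connected flat. If $p\notin K$, then $V_{K_1}\cap V_{K_2}=0$, so we may assume $K\subseteq E_1$. Every flat $T$ satisfies $V_T\cap V_{E_1}=V_{T_1}$. Therefore $V_K\cap V_T=V_K\cap V_{T_1}=V_{K\cap T}$.

If $p\in K$, then $K_1$ and $K_2$ are connected, since a separated part avoiding $p$ would also separate $K$. Write an element of $V_K\cap V_T$ as $v_1+v_2=t_1+t_2$, with $v_b\in V_{K_b}$ and $t_b\in V_{T_b}$. Then

$$t_1-v_1=v_2-t_2\in\langle g_p\rangle\subseteq V_{K_1}\cap V_{K_2}.$$

Hence $t_b\in V_{K_b}\cap V_{T_b}=V_{K_b\cap T_b}$, and the element lies in $V_{K\cap T}$. ∎

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," in *Proc. IEEE FOCS*, 1995.

[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

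[3] K. Banawan and S. Ulukus, "The capacity of private information retrieval from coded databases," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[4] S. Kumar, H.-Y. Lin, E. Rosnes, and A. Graell i Amat, "Achieving maximum distance separable private information retrieval capacity with linear codes," *IEEE Trans. Inf. Theory*, vol. 65, pp. 4243–4273, 2019.

[5] R. Freij-Hollanti, O. W. Gnilke, C. Hollanti, A.-L. Horlemann-Trautmann, D. Karpuk, and I. Kubjas, "$t$-private information retrieval schemes using transitive codes," arXiv:1712.02850.

[6] H.-Y. Lin, S. Kumar, E. Rosnes, and A. Graell i Amat, "Asymmetry helps: Improved private information retrieval protocols for distributed storage," in *Proc. IEEE ITW*, 2018, arXiv:1806.01342.

[7] H.-Y. Lin, S. Kumar, E. Rosnes, and A. Graell i Amat, "On the fundamental limit of private information retrieval for coded distributed storage," arXiv:1808.09018.

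[8] R. Tajeddine and S. El Rouayheb, "Private information retrieval from MDS coded data in distributed storage systems," in *Proc. IEEE ISIT*, 2016.

[9] J. Bennett, A. Carbery, M. Christ, and T. Tao, "Finite bounds for Hölder–Brascamp–Lieb multilinear inequalities," *Math. Res. Lett.*, vol. 17, pp. 647–666, 2010.

[10] M. Christ, J. Demmel, N. Knight, T. Scanlon, and K. Yelick, "On Hölder–Brascamp–Lieb inequalities for torsion-free discrete Abelian groups," arXiv:1510.04190.

[11] X. Yin, Y. Wang, Z. Li, X. Wang, and X. Xue, "A graph minor perspective to multicast network coding," arXiv:1305.4905.

[12] V. Guruswami and M. Wootters, "Repairing Reed–Solomon codes," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[13] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970, pp. 69–87.
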